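# Random Goals Destroy Almost Every Cell

Claude

*Autonomous unpublished manuscript*

## Attainable Utility in Cellular MDPs with Deadlocks

## A Examples

**Radicalised Users.** A recommender engine serves $n$ users who do not influence one another. Each user is neutral, polarised or radicalised. The engine can nudge users, every nudge misfires with a small probability, and radicalisation cannot be undone. This is a cellular MDP like the deadlock variant of Åslund and Lomuscio (n.d.), with one user per cell. Isolated ponds that a pesticide can sterilise for good have the same structure.

**Random Goals.** One of the baselines of Åslund and Lomuscio is attainable utility preservation (AUP). It draws reward functions at random and penalises changes in the agent's ability to optimise them. The hope is that typical goals benefit from open options, so that protecting such goals protects the environment. In a cellular MDP, damage can be counted, and we can ask: *how many cells does the optimal policy for a random goal leave alive?*

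With $S$ live states and one deadlock state per cell, a typical joint state has a fraction $S/(S+1)$ of its cells alive. Without noise, this is also the answer (Section E). We show that any fixed amount of noise overturns it.

1. At every fixed discount rate, only $\mathrm{O}(\log\log n)$ cells survive, and this is tight over starting states. The upper bound also holds for almost every permutation of any bounded goal with non-vanishing variance, and for random goals with short descriptions (Theorem 1).
2. For uniformly random rewards and the average criterion, **one or two cells survive**, however many there were at the start (Theorem 2).
3. For smooth Gaussian goals, the number of survivors is proportional to the correlation length of the goal and does not otherwise grow with $n$ (Theorem 3).
4. AUP with uniformly random auxiliary rewards fails to protect a large population (Theorem 4).

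The reason is that an agent with $k$ live cells can only choose distributions spread over at least $2^k$ joint states, on which a random reward averages out. Deadlocking cells removes the noise, while the choice of which few cells to spare still leaves many options.

## B Definitions

**Definition B.1** (Noisy Cell)**.** A cell has $S$ *live* states, one absorbing *deadlock* state $\dagger$, and $A$ actions. An action at a live state is *safe* if it cannot lead to $\dagger$. We assume throughout:

1. The directed graph of safe transitions between live states is strongly connected and aperiodic.
2. Some action at some live state is unsafe.
3. Every action at a live state has at least two possible outcomes.

In particular, $S\ge2$, and no cell ever has to be lost. Let $p$ be the smallest positive transition probability out of a live state. Every transition probability out of a live state is at most $q:=1-p$.

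The cellular MDP consists of $n$ copies of the cell. Each receives its own action, and they move independently. Its state space is $\mathbf S$, its transition function is $P$, and $\mathrm{live}(\mathbf s)\subseteq[n]$ is the set of live cells in $\mathbf s$. A state is *intact* if all cells are live.

**Definition B.2** (Survivors)**.** A *goal* is a function $R:\mathbf S\to\mathbb R$. For $\gamma<1$, the value of a policy is

$$V^{\pi}(\mathbf s):=(1-\gamma)\sum_{t\ge1}\gamma^{t-1}\,\mathbb E^\pi[R(\mathbf s_t)\mid \mathbf s_0=\mathbf s].$$

For $\gamma=1$, it is the long-run average reward. An *optimal policy* is a stationary, possibly randomised, policy that attains the best value $V^*(\mathbf s)$ at every $\mathbf s$. It may use information from all cells. Such policies exist, and history-dependent policies do no better (Puterman 1994). The *survivors* of a run are the cells that are never deadlocked.

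A run of a stationary policy almost surely ends in a recurrent class. There, the live set is constant and only safe actions are used. Let $K_{\max}$ be the largest number of live cells in any recurrent class of any optimal policy. It bounds the number of survivors from every starting state.

**Definition B.3** (Random Goals)**.** Fix $v>0$. A random goal with values in $[0,1]$ is

- *independent* if its values are i.i.d. with variance at least $v$, and *uniform* if their law is also uniform on $[0,1]$;
- *$\kappa$-hashed*, for an integer $\kappa\ge1$, if its values are identically distributed with variance at least $v$ and any $4\kappa$ of them are independent;
- *shuffled* if it equals $R_0\circ\phi$, where $\phi$ is a uniformly random permutation of $\mathbf S$ and the values of the fixed goal $R_0$ have empirical variance at least $v$.

For $\xi\ge1$, a *$\xi$-smooth* goal is a centred Gaussian field with covariance $(1-1/\xi)^{d(\mathbf s,\mathbf s')}$, where $d$ is the Hamming distance and $0^0=1$.

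One output bit of a random polynomial of degree below $4\kappa$, over a binary field with at least $|\mathbf S|$ elements, is a $\kappa$-hashed goal. It takes only $\mathrm O(\kappa n)$ bits to describe.

We fix $\gamma_0>0$ and assume $\gamma\in[\gamma_0,1]$. Positive constants $c,C$ depend only on the cell, $v$ and $\gamma_0$, and may change between occurrences. We take $n$ sufficiently large. *With high probability* means with probability tending to 1 as $n\to\infty$.

## C Algorithms

**AUP.** Turner, Hadfield-Menell, and Tadepalli (2020) introduced AUP with uniform auxiliary goals $R_1,\dots,R_L$. Let $Q_l(\mathbf s,\mathbf a)$ be the best value for $R_l$ when the first action is $\mathbf a$, and let $\mathbf a^{\rm init}$ be a safe default action at $\mathbf s$. In the form given by Turner, Ratzlaff, and Tadepalli (2020), AUP subtracts $\lambda$ times

$$\mathrm{pen}(\mathbf s,\mathbf a):=\frac1L\sum_{l\in[L]}\left|Q_l(\mathbf s,\mathbf a)-Q_l(\mathbf s,\mathbf a^{\rm init})\right| \tag{C.1}$$

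from the task reward. Åslund and Lomuscio run a normalised variant with $L=10$ on three cells. Our results concern large $n$. They do not cover auxiliary rewards learned from observations, which Turner, Ratzlaff, and Tadepalli use.

**POWER.** The closest theory is that of Turner et al. (2021), who call $\mathbb E_R V^*(\mathbf s)$ the POWER of a state. They show that, if one set of long-run state distributions contains a permuted copy of another, then under further conditions at least half of the permutations of any goal weakly favour the larger set. Turner and Tadepalli (2022) raise this fraction when there are several copies. These results are commonly read as saying that optimal agents avoid irreversible outcomes. They do not decide our question, because a concentrated distribution is not a permuted copy of a diffuse one. Theorem 1 decides it in the same permutation framework, with a fraction tending to 1 in favour of irreversible damage.

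**Other Influences.** Gallow (2024) observed that agents with random desires are biased both towards having more choices and towards leaving less to chance. We determine how these two biases resolve in a population. Benson-Tilsen and Soares (2016) show that an agent may strip regions of the world to use their resources elsewhere. Our cells have no resources and do not interact. The extreme-value argument in Theorem 3 follows the random energy model (Derrida 1981).

## D Proofs

We start with a standard concentration bound. Its first part is the inequality of McDiarmid (1989), and its second is the moment method for limited independence (Bellare and Rompel 1994).

**Lemma 1** (Concentration)**.** *Assume: $F$ is a polynomial of degree at most 2 in the values of $R$. Changing $R(\mathbf y)$ within $[0,1]$ changes $F$ by at most $c_{\mathbf y}$, where $\sum c_{\mathbf y}^2\le\sigma^2$. Then, $\mathbb P[|F-\mathbb EF|\ge u]$ is at most $2e^{-2u^2/\sigma^2}$ for independent goals and at most $(\kappa\sigma^2/u^2)^\kappa$ for $\kappa$-hashed goals.*

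*Proof.* Integrating the first bound gives $\mathbb E(F-\mathbb EF)^{2\kappa}\le2\cdot\kappa!\,(\sigma^2/2)^\kappa\le(\kappa\sigma^2)^\kappa$. This is the expectation of a polynomial of degree at most $4\kappa$, so it is the same for a hashed goal with the same marginal law. Apply Markov's inequality. □

A *safe row on $I$* is a distribution $P(\cdot\mid\mathbf s',\mathbf a)$ where $\mathrm{live}(\mathbf s')=I$ and all live cells act safely. There are at most $(SA)^{|I|}$ of them. Let $\mathrm{stay}(\mathbf s)$ be the largest expectation of $R$ under a safe row on $\mathrm{live}(\mathbf s)$. If $\mathbf s$ is recurrent under an optimal policy, all later transitions use such rows. Hence,

$$V^*(\mathbf s)\le \mathrm{stay}(\mathbf s).\tag{D.1}$$

**Lemma 2** (Incentive to Destroy)**.** *There are constants $\delta>0$ and $k_0$ with the following property. Assume: $R$ is independent or $\kappa$-hashed, with mean $m$. The state $\mathbf s$ has $k\ge k_0$ live cells. Put $j:=\lfloor\delta k\rfloor$ and $u:=(2S)^{-j}$. Then,*

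$$\mathrm{stay}(\mathbf s)<m+u\quad\text{and}\quad V^*(\mathbf s)>m+2u,$$

*except with probability at most $4(SA)^ke^{-2(4S)^j}$ in the independent case and $2(SA)^k(\kappa8^{-j})^\kappa$ in the hashed case.*

*Proof.* Set

$$\delta:=\min\left\{\frac{p}{64S^3},\ \frac{\log(1/q)}{\log(16S^3)}\right\},\qquad\sigma^2:=(16S^3)^{-j}.$$

Thus $u^2/\sigma^2=(4S)^j\ge8^j$. Write $I=\mathrm{live}(\mathbf s)$. There are three steps.

(1) *Sparing every cell gains almost nothing.* The expectation of $R$ under a safe row on $I$ is linear in $R$ and has mean $m$. Its coefficients sum to 1 and are at most $q^k$. Their squares therefore sum to at most $q^k\le\sigma^2$, and Lemma 1 applies.

(2) *Policies that spare $j$ cells.* There are $B:=\binom kj\ge\delta^{-j}$ sets $J\subseteq I$ of size $j$. Let $\pi_J$ use uniformly random safe actions in $J$ and uniformly random actions elsewhere. Its value at $\mathbf s$ is $V_J=\sum_{\mathbf y}w_J(\mathbf y)R(\mathbf y)$, where the probability vector $w_J$ does not depend on $R$.

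A live cell outside $J$ is deadlocked within $S$ steps with probability at least $(p/A)^S$. After $\lceil C\log k\rceil$ steps, the live set therefore equals $J$ with probability at least $1/2$, and it then remains $J$. As $\gamma\ge\gamma_0$, the states with live set $J$ have total weight at least $k^{-C}$. Fix one of them, $\mathbf y_J$, with

$$w_J(\mathbf y_J)\ge k^{-C}S^{-j}.$$

Conversely, suppose $\mathbf y$ has $h$ live cells. Then $w_J(\mathbf y)=0$ unless $J\subseteq\mathrm{live}(\mathbf y)$. Also $w_J(\mathbf y)\le q^h$, since every transition into $\mathbf y$ has probability at most $q^h$. Using $\binom hjp^jq^{h-j}\le1$, we get

$$\bar w(\mathbf y):=\frac1B\sum_Jw_J(\mathbf y)\le\frac1B\binom hjq^h\le(\delta/p)^j.$$

(3) *One of these policies gains.* We weight each policy by the reward at its designated state:

$$F:=\frac1B\sum_JR(\mathbf y_J)\,(V_J-m).$$

Pairwise independence gives $\mathbb EF\ge vk^{-C}S^{-j}$. Choose $k_0$ so that this is at least $3u$ and $j\ge1$. The states $\mathbf y_J$ are distinct. Changing $R(\mathbf y)$ thus changes $F$ by at most $\bar w(\mathbf y)$, plus $1/B$ if $\mathbf y$ is one of them. The squares of these bounds sum to at most

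$$2\max_{\mathbf y}\bar w(\mathbf y)+2/B\le4(\delta/p)^j\le\sigma^2.$$

Apply Lemma 1 to $F$ and to all safe rows on $I$. Outside the stated probability, $\mathrm{stay}(\mathbf s)<m+u$ and $F>2u$. Since $0\le R(\mathbf y_J)\le1$, the latter forces $V_J-m>2u$ for some $J$. □

**Theorem 1** (Destruction)**.**

*(a) Assume: $R$ is independent or shuffled. Then, with probability $\ge1-n^{-2}$, $K_{\max}\le C\log\log n$.*

*(b) Assume: $R$ is $\kappa$-hashed. Then, with probability $\ge1-n^{-2}$, $K_{\max}\le C(1+\log\kappa+ne^{-c\kappa})$. In particular, the bound in (a) is reached with $\kappa\in\mathrm O(\log n)$.*

*(c) Assume: $R$ is independent with a fixed atomless law. Then, with high probability, $K_{\max}\ge c\log\log n$.*

*Proof.* For the upper bounds, we rule out (D.1) at all states with many live cells. At most $(eSn/k)^k$ states have $k$ live cells.

(a) We claim that, for $k\ge k_0$, such a state satisfies (D.1) with probability at most

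$$8(SA)^ke^{-(4S)^j}.\tag{D.2}$$

For independent goals, this follows from Lemma 2. For shuffled goals, we use that lemma with $v/2$ in place of $v$. Put $N=(S+1)^n$.

Suppose $k\le n/2$. The event (D.1) depends only on the $(S+1)^k\le\sqrt N$ states whose live set lies in $\mathrm{live}(\mathbf s)$. Their rewards are drawn without replacement from the $N$ entries of $R_0$. Drawing with replacement produces no repeated entry with probability at least $1/2$. Hence, the event is at most twice as likely as for an independent goal.

Suppose $k>n/2$. Round $R_0$ down to multiples of $u/2$. The rounded goal has variance at least $v/2$ and takes $M\le3(2S)^j$ values. If (D.1) holds before rounding, then $V^*(\mathbf s)\le\mathrm{stay}(\mathbf s)+u/2$ afterwards, so the conclusion of Lemma 2 fails. A sample of $N$ i.i.d. draws from the rounded empirical law reproduces that law exactly with probability at least $(N+1)^{-M}$ (Cover and Thomas 2006, Theorem 11.1.4). Conditioned on this, the sample is a uniform shuffle. The failure probability in Lemma 2 is therefore multiplied by at most $(N+1)^M$. This is at most $e^{(4S)^j}$ because $3\log(N+1)\le2^j$. The claim follows.

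For $k\ge C\log\log n$ with $C$ large, we have $(4S)^j\ge2^j\cdot2^j\ge k\log^2n$. Summing (D.2) over all states with that many live cells gives less than $n^{-2}$.

(b) For $k\ge C(1+\log\kappa)$, we have $k\ge\max\{k_0,8\}$ and $\kappa8^{-j}\le e^{-\delta k}$. Suppose also that $k\ge eS^2Ane^{-\delta\kappa/2}$. By Lemma 2, some state with $k$ live cells satisfies (D.1) with probability at most

$$2\left(eS^2Ane^{-\delta\kappa}/k\right)^k\le2e^{-\delta\kappa k/2}.$$

Either $\delta\kappa>\log n$ or $k\ge\sqrt n$. In both cases, this is at most $2n^{-4}$. Sum over $k$.

(c) Condition on $R(\dagger,\dots,\dagger)=a$. Almost surely, the law gives positive mass to $[0,a]$ and has a point $b>a$ in its support. Put $\beta=p(b-a)/4$. Call $I$ *sheltered* if all rewards with live set $I$ lie in $[b-\beta,b+\beta]$, and all rewards with live set strictly inside $I$ are at most $a$.

At a state with sheltered live set, acting safely forever earns at least $b-\beta$. Starting with an unsafe action earns at most $(1-p)(b+\beta)+pa\le b-3\beta$. Every optimal policy therefore has a recurrent class with live set $I$.

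Take $k=\lceil c\log\log n\rceil$ with $c$ so small that $(S+1)^k\le\sqrt{\log n}$. Given $a$, each of $\lfloor n/k\rfloor$ disjoint sets of size $k$ is sheltered independently with probability $n^{-o(1)}$. With high probability, one of them is. Dominated convergence removes the conditioning. □

**Definition D.1** (Attainable Utility)**.** Let $\mathbf M_I$ be the set of invariant distributions of stationary policies that are supported on states with live set $I$. It is a polytope, being a projection of the solutions of the state–action flow equations. Write $\mathbf M_\#$ for the case of one cell. Define

$$G_I:=\max_{\mu\in\mathbf M_I}\langle\mu,R\rangle,\qquad U(H):=\max_{I\subseteq H}G_I.$$

By invariance, each $\mu\in\mathbf M_I$ is a mixture of safe rows on $I$. Summing the flow equations over all other cells shows that each one-cell marginal of $\mu$ lies in $\mathbf M_\#$.

**Lemma 3** (Average Reward)**.** *Assume: $\gamma=1$. Then, $V^*(\mathbf s)=U(\mathrm{live}(\mathbf s))$. Under an optimal policy started at $\mathbf s$, the set $I$ of survivors almost surely satisfies $G_I=V^*(\mathbf s)$.*

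*Proof.* The value of a stationary policy is at most the expectation of $G_I$ over its survivor set $I$. It remains to attain $G_I$ for any given $I\subseteq\mathrm{live}(\mathbf s)$. Deadlock the other cells while acting safely in $I$. Products of a strongly connected aperiodic graph are strongly connected. Random safe actions thus almost surely reach a recurrent class of a policy attaining $G_I$, and we follow that policy from then on. □

**Theorem 2** (Two Survivors)**.** *Assume: $\gamma=1$. The goal is uniform, and the initial state is intact. Then, with high probability, every optimal policy almost surely leaves one or two survivors.*

*Proof.* Let $b$ be the smallest support size of a distribution in $\mathbf M_\#$, and put $\omega=(n^{-1}\log n)^{1/b}$. The events $G_{\{i\}}\ge1-\omega$ are independent and have probability at least $\omega^b$. Hence, $U([n])\ge1-\omega$ with probability at least $1-1/n$. Also, $G_\emptyset<1-\omega$ with high probability. By Theorem 1 and Lemma 3, it suffices to rule out $G_I\ge1-\omega$ for $3\le k:=|I|\le C\log\log n$.

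Let $\mu\in\mathbf M_I$ satisfy $\langle\mu,1-R\rangle\le\omega$. Its marginal on the first cell of $I$ is a convex combination of the finitely many vertices of $\mathbf M_\#$. Each vertex has support size at least $b$, so the marginal gives mass at least $c$ to each of $b$ intracellular states.

Fix one of these states. One of the at most $(SA)^k$ safe rows composing $\mu$ contributes at least $c(SA)^{-k}$ of its mass. In that row, each of the other $k-1$ cells independently has two outcomes of probability at least $p$. Doing this for all $b$ states gives $b2^{k-1}$ distinct joint states with $\mu(\mathbf y)\ge C^{-k}$. At each of them, $1-R(\mathbf y)\le C^k\omega$.

By a union bound over $I$ and these states, this has probability at most

$$n^k\left(S^kC^k\omega\right)^{b2^{k-1}}\le n^{\,k-0.9\cdot2^{k-1}}\le n^{-0.6}.$$

The first inequality holds because $(SC)^k$ is at most a fixed power of $\log n$. The second uses $k\ge3$. Sum over $k$. □

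**Definition D.2** (Noise Levels)**.** The *noise* of a distribution $\nu$ on live states is $1-\sum_s\nu(s)^2$. Let $\eta$ be the least noise of a one-cell safe row, and let $\eta'$ be the least noise in $\mathbf M_\#$. Noise is concave, so $0<\eta\le\eta'<1$. With $r:=1-1/\xi$, define

$$f_\eta(k):=k\left[(1-\eta/\xi)^k-r^{2k}\right],\qquad\Gamma_\eta:=\max_{k\in\mathbb N}f_\eta(k).$$

We use two Gaussian facts (Boucheron, Lugosi, and Massart 2013). By *Slepian's inequality*, lowering the covariances of a centred Gaussian vector while fixing its variances cannot lower its expected maximum. By *concentration*, a maximum of centred jointly Gaussian variables with variances at most 1 deviates from its mean by $u$, in either given direction, with probability at most $e^{-u^2/2}$.

**Theorem 3** (Smooth Goals)**.** *Assume: $\gamma=1$. The goal is $\xi$-smooth with $\xi\in o(n)$, and the initial state is intact. Put $\Lambda=\log(n/\xi)$. Then, with high probability,*

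$$(1-o(1))\sqrt{2\Gamma_{\eta'}\Lambda}\le U([n])\le(1+o(1))\sqrt{2\Gamma_\eta\Lambda},$$

*and the number $K$ of survivors of any optimal policy almost surely satisfies $f_\eta(K)\ge(1-o(1))\Gamma_{\eta'}$. In particular, $c\xi\le K\le C\xi$.*

*Proof.* First, we locate the maximisers. Put $a=1-\eta'/\xi$. Then $a\ge r$ and $a\ge(1-\eta')^{1/\xi}$. For $k=\lceil\xi\rceil$, this gives

$$f_{\eta'}(k)\ge ka^k(1-r^k)\ge\xi(1-\eta')^2(1-1/e).$$

For all $k$, we have $f_{\eta'}(k)\le f_\eta(k)\le ke^{-\eta k/\xi}$. Hence, $\Gamma_\eta$ and $\Gamma_{\eta'}$ are in $\Theta(\xi)$, and $f_\eta(k)\ge c\xi$ forces $k\in\Theta(\xi)$.

Second, we bound every $G_I$ from above. Let

$$\tilde R(\mathbf s):=R(\mathbf s)-r^{|\mathrm{live}(\mathbf s)|}R(\dagger,\dots,\dagger).$$

With high probability, $R$ and $\tilde R$ differ uniformly by $o(\sqrt{\xi\Lambda})$. For a product distribution on $k$ live cells with noises $\eta_i$, the average of $\tilde R$ is centred Gaussian with variance $\prod_i(1-\eta_i/\xi)-r^{2k}$. For a safe row, this is at most $f_\eta(k)/k$. There are at most $(eSAn/k)^k$ safe rows on sets of size $k\ge1$. Except with probability $e^{-k\sqrt\Lambda}$, all their averages are at most

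$$\sqrt{2f_\eta(k)\left(\log(eSAn/k)+\sqrt\Lambda\right)}.$$

Sum the failure probabilities over $k$, and note that $f_\eta(k)\log(\xi/k)\le\xi$. With high probability,

$$G_I\le\sqrt{2f_\eta(|I|)\Lambda}+o(\sqrt{\xi\Lambda})\quad\text{uniformly in }I.\tag{D.3}$$

Third, we bound $U([n])$ from below. Let $k$ maximise $f_{\eta'}$, and let $\nu\in\mathbf M_\#$ have noise $\eta'$. Form $k$ disjoint groups of $\lfloor n/k\rfloor$ cells. For each set $I$ consisting of one cell per group, $\nu^{\otimes I}$ lies in $\mathbf M_I$. Put $Z_I=\langle\nu^{\otimes I},\tilde R\rangle$.

If two such sets share $h$ cells, their variables have covariance $\varphi(h)=a^hr^{2(k-h)}-r^{2k}$. This is convex in $h$, with $\varphi(0)=0$ and $\varphi(k)=\Gamma_{\eta'}/k$. Thus $\varphi(h)\le h\Gamma_{\eta'}/k^2$. The right side is the covariance of the variables $Y_I=k^{-1}\sqrt{\Gamma_{\eta'}}\sum_{i\in I}g_i$, where the $g_i$ are independent standard Gaussians. Maximising $Y_I$ group by group, Slepian's inequality gives

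$$\mathbb E\max_IZ_I\ge\mathbb E\max_IY_I=(1-o(1))\sqrt{2\Gamma_{\eta'}\Lambda}.$$

Concentration yields the lower bound on $U([n])$. The remaining claims follow from (D.3) and Lemma 3. □

**Theorem 4** (AUP)**.** *Assume: The auxiliary goals are uniform, and the initial state is intact.*

*(a) Fix $\gamma<1$, on which the constants may now depend. Then, for any $L$, with probability $\ge1-1/n$, every policy has normalised discounted penalty at most $Cn^{-c}$. Consequently, for every task reward, each AUP-optimal policy is within $C\lambda n^{-c}$ of the unpenalised optimum.*

*(b) Let $\gamma=1$ and $L\le n$. Then, with probability $\ge1-1/n$, some policy deadlocks all but $CL\log\log n$ cells and has penalty exactly zero at every step. For fixed $L$, with high probability, it need spare only $2L$ cells.*

*Proof.* (a) Let $e_l$ be the largest value of $|\langle P(\cdot\mid\mathbf s,\mathbf a),R_l\rangle-\frac12|$ over all actions and all states with at least $n^{1/3}$ live cells. There are at most $((S+1)A)^n$ such rows, and Lemma 1 applies to each with $\sigma^2=q^{n^{1/3}}$. Hence $\mathbb Ee_l\le n^{-2}$. By Markov's inequality, $L^{-1}\sum_le_l\le1/n$ with probability at least $1-1/n$.

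Let $k\in\{n,n^{2/3}\}$. Start any policy with at least $k$ live cells, and let $\tau$ be the first time that fewer than $kn^{-1/3}$ remain. Whatever the actions, each live cell survives a step independently with probability at least $p$. At time $t=\lfloor\log n/(6\log(1/p))\rfloor$, the live count therefore dominates a binomial variable with mean at least $kn^{-1/6}\ge\sqrt n$. Chebyshev's inequality gives $\mathbb P[\tau\le t]\le4/\sqrt n$, so $\mathbb E\gamma^\tau\le Cn^{-c}$.

Take $k=n^{2/3}$. At every state with that many live cells, the value for $R_l$ of every policy, stationary or not, is within $e_l+Cn^{-c}$ of $\frac12$. The penalty (C.1) is thus at most $Cn^{-c}$ there. Now take $k=n$. From an intact state, all other states have total discounted weight at most $Cn^{-c}$, and their penalty is at most 1.

(b) By Theorem 1 and Lemma 3, each $U_l([n])$ is attained by a set of at most $C\log\log n$ cells, except with total probability $Ln^{-2}$. For fixed $L$, Theorem 2 gives sets of size at most 2. Let $H$ be the union of these sets. Act safely in $H$ and deadlock every other cell. Both this action and $\mathbf a^{\rm init}$ keep $H$ alive, so both terms in (C.1) always equal $U_l([n])$. □

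## E Environments

Both variants below have two live states, neutral and polarised, and a noise parameter $0<\varepsilon<1$. From either live state, the action *calm* leads to neutral with probability $1-\varepsilon$ and to polarised otherwise. The action *push* succeeds with probability $1-\varepsilon$ and leads to neutral otherwise.

**Gradual variant.** A successful push moves neutral to polarised and polarised to $\dagger$. Every safe row has noise $2\varepsilon(1-\varepsilon)$, and the row of *calm* is invariant. Hence $\eta=\eta'$, and the bounds on $U([n])$ in Theorem 3 match. If also $\xi\to\infty$, then $K/\xi$ converges in probability to the maximiser of the strictly log-concave function $z(e^{-\eta z}-e^{-2z})$. That maximiser is asymptotic to $1/\eta$ as $\eta\to0$. For small $\varepsilon$, about $\xi/(2\varepsilon)$ users are spared.

**Abrupt variant.** A successful push leads straight to $\dagger$. This variant shows that both outcomes in Theorem 2 occur. Only *calm* is safe, so each $\mathbf M_I$ contains a single product distribution. For independent uniform $D_1,\dots,D_h$ and $0\le x\le\min_iw_i$,

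$$\mathbb P\Big[\sum_i w_iD_i\le x\Big]=\frac{x^h}{h!\prod_iw_i}.$$

The independent variables $\sqrt n\,(1-\max_{|I|=k}G_I)$ for $k=1,2$ therefore have limiting tails

$$\exp\left(-\frac{x^2}{2\varepsilon(1-\varepsilon)}\right)\quad\text{and}\quad\exp\left(-\frac{x^4}{48\varepsilon^4(1-\varepsilon)^4}\right).$$

Each is the smaller one with positive limiting probability.

## F Additional Results

**Removing the noise.** Give every live state an extra action that holds it exactly, and let $\gamma=1$. The best joint state of a uniform goal can then be reached and held. That state is uniformly distributed, so the number of survivors from an intact state is binomial with mean $nS/(S+1)$. Condition 3 of Definition B.1 therefore cannot be dropped. The environments of Åslund and Lomuscio include an action for remaining in place. Our theorems require such an action to misfire occasionally too.

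**Near-optimal policies.** For uniform goals and $\gamma=1$, the proofs of Theorems 1 and 2 show that, with high probability, $U([n])=1-o(1)$ while $G_I\le\frac12+o(1)$ whenever $|I|\ge C\log\log n$. A stationary policy within $\beta$ of optimal from an intact state thus spares that many cells with probability at most $2\beta+o(1)$.

**Destruction raises POWER.** For uniform goals and fixed $\gamma<1$, the proof of Theorem 4(a) shows that an intact state has POWER $\frac12+\mathrm O(n^{-c})$. The fully deadlocked state has POWER $\frac12$. With one live cell, POWER does not depend on $n$ and exceeds $\frac12$, because $V^*$ dominates two distinct linear forms of mean $\frac12$. In a large population, an agent gains POWER by destroying cells.

**More auxiliary goals.** Even averaging over all $\xi$-smooth goals barely registers the loss of most cells. Under the assumptions of Theorem 3, let $H$ be any set of $\lceil\beta n\rceil$ cells, with $0<\beta<1$ fixed. Then $\mathbb EU(H)/\mathbb EU([n])\to1$.

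To see this, take $H$ uniformly random, which does not change the law of $U(H)$. With probability at least $\frac12$, some optimal set has at most $C\xi$ cells and $U([n])\ge\mathbb EU([n])-2$. That set lies in $H$ with probability at least $(\beta/2)^{C\xi}$. Concentration of $U(H)$ now gives $\mathbb EU([n])-\mathbb EU(H)\in\mathrm O(\sqrt\xi)$, whereas $\mathbb EU([n])\ge c\sqrt{\xi\Lambda}$.

**Additive goals.** Let $\gamma=1$, and draw the auxiliary goal as $n^{-1}\sum_iR_i(s_i)$ with independent uniform one-cell tables $R_i$. Its attainable utility is a sum over cells. Deadlocking $k$ cells lowers its expectation by $ck/n$, where $c>0$ is the one-cell loss. Auxiliary goals drawn cell by cell thus register damage in proportion to the number of cells lost.

## References

Åslund, C. H.; and Lomuscio, A. n.d. Pilot Experimentation for Safe Exploration and Side-Effects Avoidance: Technical Appendix. Imperial College London.

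Bellare, M.; and Rompel, J. 1994. Randomness-Efficient Oblivious Sampling. In *FOCS*.

Benson-Tilsen, T.; and Soares, N. 2016. Formalizing Convergent Instrumental Goals. In *AAAI Workshop on AI, Ethics, and Society*.

Boucheron, S.; Lugosi, G.; and Massart, P. 2013. *Concentration Inequalities*. Oxford University Press.

Cover, T. M.; and Thomas, J. A. 2006. *Elements of Information Theory*. Wiley, 2nd edition.

Derrida, B. 1981. Random-Energy Model: An Exactly Solvable Model of Disordered Systems. *Phys. Rev. B*, 24: 2613–2626.

Gallow, J. D. 2024. Instrumental Divergence. *Philosophical Studies*.

McDiarmid, C. 1989. On the Method of Bounded Differences. In *Surveys in Combinatorics*, 148–188. Cambridge University Press.

Puterman, M. L. 1994. *Markov Decision Processes*. Wiley.

Turner, A. M.; Hadfield-Menell, D.; and Tadepalli, P. 2020. Conservative Agency via Attainable Utility Preservation. In *AIES*.

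Turner, A. M.; Ratzlaff, N.; and Tadepalli, P. 2020. Avoiding Side Effects in Complex Environments. In *NeurIPS*.

Turner, A. M.; Smith, L.; Shah, R.; Critch, A.; and Tadepalli, P. 2021. Optimal Policies Tend to Seek Power. In *NeurIPS*.

Turner, A. M.; and Tadepalli, P. 2022. Parametrically Retargetable Decision-Makers Tend to Seek Power. In *NeurIPS*.
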